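# A SHORT VARIATIONAL PROOF OF THE SHOT BOUND FOR BLOCK-LOCAL SLD NATURAL GRADIENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Natural-gradient training of a noisy quantum circuit needs an estimate of a mixed-state metric. A recent construction localizes the symmetric-logarithmic-derivative (SLD) metric to bounded windows and parameter blocks. Its central guarantee is that $O(n\varepsilon^{-2}\log(n/\delta))$ shots estimate the regularized metric to accuracy $\varepsilon$ with confidence $1-\delta$. We give a short proof of this bound, for the same estimator and under the same hypotheses. Each quadratic form of the metric is a maximum of affine functions of the estimated matrices, so a single trial vector controls the error. One application of Hoeffding's inequality then finishes the proof. A few further lines improve the dependence on the score-space ridge $\gamma$ from $\gamma^{-4}$ to $\gamma^{-2}$. We also derive the three accompanying geometric theorems from one standard projection identity, and include a proof of the convergence theorem.

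## 1 INTRODUCTION

Quantum natural gradient (QNG) preconditions the gradient of a variational circuit with a metric on its output states (Amari, 1998; Stokes et al., 2020). Under noise, a natural choice is the SLD quantum Fisher information matrix (Braunstein & Caves, 1994), which is costly to measure. Anonymous (2026), called *the source* below, replaces it by a direct sum of blocks $B(A+\gamma I)^{-1}B^\top$. Here $A$ is the covariance matrix of local Pauli strings and $B$ records their response to the parameters. The same results appear in the preprint of Naved et al. (2026).

The source does not label one result as its main theorem. We take it to be the $O(n\log n)$ shot bound announced in its abstract and stated in full as its Corollary E.4. The proof there passes through two matrix concentration lemmas, Weyl's inequality, the resolvent identity, a three-term expansion and a three-part error budget.

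Our proof starts from the formula

$$v^\top B(A+\gamma I)^{-1}B^\top v=\max_c\left\{2v^\top Bc-c^\top(A+\gamma I)c\right\}. \tag{1}$$

The expression in braces is affine in $(A,B)$. We compare the exact and empirical metrics by inserting the maximizer of each problem into the other, so no matrix inverse has to be perturbed. The only probabilistic step is to make all measured Pauli means accurate to one common tolerance. The comparison also shows that the error is governed by the size of the metric, which leads to the better dependence on $\gamma$.

We prove the source's four numbered theorems as well. Its Theorems 4.1–4.3 follow together from one orthogonal projection, with no separate lemmas on supports or ranges. For its Theorem 5.1 we give the standard descent argument and claim no new idea. No result of the source is used in any proof.

## 2 Related Work

The block-local metric, its estimator, and the content of Theorems 4.1, 5.1 and 5.4 below are due to the source. We know of no other proof of the shot bound. Equation (1) is the textbook variational form of a Schur complement (Boyd & Vandenberghe, 2004), and comparing optimal values at a trial point is routine in stochastic programming (Shapiro et al., 2009). Stewart (1995) gives perturbation bounds for Schur complements. Adhikari (2026) certifies an unregularized moment estimate of fidelity susceptibility. His leading error term has the shape of Lemma 5.2 and requires a lower bound on the empirical Gram matrix. Corollary 5.3 uses the purification bound on Fisher information (Fujiwara & Imai, 2008; Escher et al., 2011). Our contribution is to use these tools to shorten and sharpen the source's finite-shot analysis.

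The Hilbert-space view of SLDs is developed in Holevo (1982). That a reduced SLD is a projection of the global one, with a Pythagorean loss of information, is known from generalized conditional expectations (Hayashi, 2017, Chapter 6; Tsang, 2022; 2023). This is the substance of Theorem 4.1(a)–(c). Gessner et al. (2020) give the moment-matrix bound, and Albarelli et al. (2019) treat singular Gram matrices with the pseudoinverse projector used here. The convergence proof follows Ghadimi & Lan (2013) and the source; see Wang et al. (2017) for general random preconditioners.

## 3 Background and Setup

### 3.1 Circuit model

An $n$-qubit circuit prepares a state $\rho=\rho(\theta)$, with $\theta\in\mathbb R^p$. Each $\theta_j$ enters through one gate $\exp(i\theta_jQ_j)$, where $Q_j$ is a Pauli string. All other operations, including noise, are channels independent of $\theta$. The objective is $C(\theta)=\operatorname{tr}(H\rho(\theta))$ for a Hamiltonian $H$.

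Write $T_j=\partial_j\rho$, so that $\operatorname{tr}T_j=0$. As a function of $\theta_j$, the state is a linear combination of $1$, $\cos2\theta_j$ and $\sin2\theta_j$. This gives the parameter-shift rule (Schuld et al., 2019)

$$T_j=\rho\left(\theta+\tfrac\pi4e_j\right)-\rho\left(\theta-\tfrac\pi4e_j\right). \tag{2}$$

Throughout, $\|\cdot\|$ is the Euclidean or operator norm and $\|\cdot\|_F$ is the Frobenius norm.

### 3.2 SLD geometry

The *support condition* says that $T_j=\frac12(\rho S_j+S_j\rho)$ for some Hermitian operators $S_j$, the SLDs. Put $T(v)=\sum_jv_jT_j$ and $S(v)=\sum_jv_jS_j$. For Hermitian $L,L'$, let $\langle L,L'\rangle_\rho=\operatorname{Re}\operatorname{tr}(\rho LL')$, with seminorm $\|\cdot\|_\rho$. Cyclicity of the trace gives

$$\operatorname{tr}(T(v)L)=\langle S(v),L\rangle_\rho . \tag{3}$$

The SLD metric is $F^{\rm SLD}_{j\ell}=\langle S_j,S_\ell\rangle_\rho$. By (3), it does not depend on the choice of SLDs. For a real subspace $\mathcal V$ of Hermitian operators, the restricted metric is defined by

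$$v^\top F_{\mathcal V}v=\max_{L\in\mathcal V}\left\{2\operatorname{tr}(T(v)L)-\operatorname{tr}(\rho L^2)\right\}. \tag{4}$$

## 4 Local SLD Geometry by Projection

A *window* $w$ is a set of qubits. Let $\mathcal A_w$ be the space of Hermitian operators supported on $w$, and let $\rho_w$ and $T_{j,w}$ be the partial traces onto $w$. We write $F_w^{\rm SLD}$ for the SLD metric of this reduced family.

Given nonidentity Pauli strings $P_1,\dots,P_m$ on $w$, set $\nu_a=\operatorname{tr}(\rho P_a)$ and $\overline P_a=P_a-\nu_aI$. The score space, score-Gram matrix and response matrix are

$$\mathcal V_w=\operatorname{span}_{\mathbb R}\{\overline P_a\},\qquad A_{aa'}=\langle\overline P_a,\overline P_{a'}\rangle_\rho,\qquad B_{ja}=\operatorname{tr}(T_jP_a)=\operatorname{tr}(T_j\overline P_a). \tag{5}$$

**Theorem 4.1** (Local SLD geometry)**.** *For any differentiable family of states satisfying the support condition, of any rank, the following hold.*

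*(a) Every reduced family satisfies the support condition, and $F_w^{\rm SLD}=F_{\mathcal A_w}$.*

*(b) If $w\subseteq w'$, then $0\preceq F_w^{\rm SLD}\preceq F_{w'}^{\rm SLD}\preceq F^{\rm SLD}$.*

*(c) For every $v$, we have $v^\top(F^{\rm SLD}-F_w^{\rm SLD})v=\min_{L\in\mathcal A_w}\|S(v)-L\|_\rho^2$.*

*(d) We have $F_{\mathcal V_w}=BA^+B^\top$ and $0\preceq F_{\mathcal V_w}\preceq F_w^{\rm SLD}$, where $A^+$ is the pseudoinverse. This metric is nondecreasing as strings are added, and equals $F_w^{\rm SLD}$ when all nonidentity strings on $w$ are used.*

When the windows are radius-$r$ balls in the interaction graph, parts (b), (c) and (d) give the source's Theorems 4.1, 4.2 and 4.3. Its block hierarchies follow by taking principal submatrices and direct sums. Appendix A contains the proof.

## 5 Finite-Shot Estimation and Convergence

Partition the parameters into blocks $\mathcal B_1,\dots,\mathcal B_{n_B}$ of sizes $p_b$. Block $b$ has a window $w_b$ and $m_b\ge1$ retained Pauli strings. The source uses a radius-$r$ ball and all strings of weight at most $k_S$, but any choice is allowed here. Let $A_b$ and $B_b$ be the matrices in (5), keeping only the rows $j\in\mathcal B_b$ of the response. The target is

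$$F_{\rm blk}=\bigoplus_bF_b,\qquad F_b=B_b(A_b+\gamma I)^{-1}B_b^\top,\qquad\gamma>0.$$

**Measurement schedule.** A *batch* measures $w_b$ in each of its $3^{|w_b|}$ product-Pauli bases, $s$ times each. For every Pauli string on $w_b$, it yields an empirical mean of at least $s$ independent outcomes in $\{\pm1\}$. Block $b$ takes two batches at $\theta$ and one at each point $\theta\pm\frac\pi4e_j$ with $j\in\mathcal B_b$. The total numbers of shots and of empirical means are

$$N_{\rm geom}=s\sum_b(2p_b+2)3^{|w_b|},\qquad K=\sum_b(2p_b+2)4^{|w_b|}. \tag{6}$$

**Estimator.** We have $(A_b)_{aa'}=G_{aa'}-\nu_a\nu_{a'}$, where $G_{aa'}=\operatorname{Re}\operatorname{tr}(\rho P_aP_{a'})$. This moment is zero for anticommuting strings, and is otherwise a Pauli expectation up to a known sign. The source's estimators are

$$(\widehat A_b)_{aa'}=\widehat G_{aa'}-\tfrac12\left(\widehat\nu_a^{(1)}\widehat\nu_{a'}^{(2)}+\widehat\nu_a^{(2)}\widehat\nu_{a'}^{(1)}\right),\qquad(\widehat B_b)_{ja}=\widehat\nu_{ja}^+-\widehat\nu_{ja}^-. \tag{7}$$

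The superscripts $(1),(2)$ label the unshifted batches, $\widehat G$ averages these two batches, and $\pm$ labels the shifted ones. Let $\widetilde A_b$ be $\widehat A_b$ with its negative eigenvalues set to zero, and put

$$\widehat F_{\rm blk}=\bigoplus_b\widehat F_b,\qquad\widehat F_b=\widehat B_b(\widetilde A_b+\gamma I)^{-1}\widehat B_b^\top .$$

By (2) and (7), all entries of $B_b$ and $\widehat B_b$ lie in $[-2,2]$. Hence, for all measurement outcomes,

$$0\preceq F_b,\widehat F_b\preceq\frac{4p_bm_b}{\gamma}I. \tag{8}$$

**Shot cost.** Write $\bar p=\max_bp_b$ and $\bar m=\max_bm_b$. The main theorem is the source's Corollary E.4, with explicit constants.

**Theorem 5.1** (Fixed-locality shot bound)**.** *Let $\gamma>0$ and $\varepsilon,\delta\in(0,1)$, and set*

$$\tau=\frac{\varepsilon\gamma^2}{4\bar p\bar m(2\gamma+3\bar m)},\qquad s=\left\lceil\frac2{\tau^2}\log\frac{2K}\delta\right\rceil .$$

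*Then $\|\widehat F_{\rm blk}-F_{\rm blk}\|\le\varepsilon$ with probability at least $1-\delta$. If $\max_b|w_b|=O(1)$, $\bar p=O(1)$ and $n_B=O(n)$, a sufficient shot count is therefore*

$$O\left[\frac n{\varepsilon^2}\left(\frac1{\gamma^4}+\frac1{\gamma^2}\right)\log\frac n\delta\right],$$

*which is $O(n\varepsilon^{-2}\log(n/\delta))$ for fixed $\gamma$.*

The proof uses one lemma.

**Lemma 5.2** (Variational stability)**.** *Let $A,\widetilde A\succeq0$ and $\gamma>0$. Put $F=B(A+\gamma I)^{-1}B^\top$, $\widehat F=\widehat B(\widetilde A+\gamma I)^{-1}\widehat B^\top$ and $R=\big(\max\{\|F\|,\|\widehat F\|\}/\gamma\big)^{1/2}$. Then*

$$\|\widehat F-F\|\le2R\,\|\widehat B-B\|+R^2\,\|\widetilde A-A\|.$$

Theorem 5.1 needs only the bound (8) on $R$. In fact $\|F_b\|\le4p_b$ for every $\gamma$, which gives a stronger result.

**Corollary 5.3** (Improved ridge dependence)**.** *The guarantee of Theorem 5.1 also holds with $\tau=\varepsilon\gamma/(23\bar p\bar m)$. Under the same locality assumptions, $O\big(n\varepsilon^{-2}\gamma^{-2}\log(n/\delta)\big)$ shots suffice.*

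These three statements are proved in Appendix B, independently of Theorem 4.1.

**Convergence.** Let $\widehat F^t_{\rm blk}$ be the latest metric estimate at iteration $t$, and let $M_t=\widehat F^t_{\rm blk}+\mu I$ with $\mu>0$. With gradient noise $\xi_t$, the update is

$$\theta^{t+1}=\theta^t-\alpha M_t^{-1}\big(\nabla C(\theta^t)+\xi_t\big).$$

By (8), $\mu I\preceq M_t\preceq\Lambda_{\max}I$, where $\Lambda_{\max}=\mu+\frac4\gamma\max_bp_bm_b$.

**Theorem 5.4** (Stationary neighborhood)**.** *Suppose $C\ge C_{\inf}$ and $\nabla C$ is $L_C$-Lipschitz. Suppose also that $\mathbb E[\xi_t\mid\theta^t,M_t]=0$ and $\mathbb E[\|\xi_t\|^2\mid\theta^t,M_t]\le\sigma^2$ for $0\le t<t_{\max}$. If $0<\alpha\le\mu/L_C$, then*

$$\min_{0\le t<t_{\max}}\mathbb E\|\nabla C(\theta^t)\|^2\le\frac{2\Lambda_{\max}(C(\theta^0)-C_{\inf})}{\alpha t_{\max}}+\frac{L_C\alpha\Lambda_{\max}}{\mu^2}\sigma^2 .$$

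This is the source's Theorem 5.1. It is proved in Appendix C.

## 6 Discussion

The shot bound follows from the accuracy of individual Pauli means and the stability of a maximum. The proof uses no independence between different empirical means. Compatible shots may therefore be shared across blocks, and the two unshifted batches may coincide, so cross-fitting is unnecessary for this guarantee.

We use one repetition count and worst-case response norms. The source's intermediate estimates track $\|B_b\|$ and allocate shots separately to $A_b$ and $B_b$, which can be cheaper on particular instances. As in the source, the target is the regularized metric. We do not revisit the ridge bias or the extension to biased gradients in Naved et al. (2026), and we do not claim that $\gamma^{-2}$ is optimal.

## AI USE STATEMENT

This paper, including its proofs, was written by an AI system. The proofs have not been machine-checked.

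## REPRODUCIBILITY STATEMENT

Appendices A–C contain all proofs. Beyond elementary linear algebra and calculus, they use Hoeffding's inequality and, for Corollary 5.3 only, the isometric dilation of a quantum channel. Both are stated where they are used.

## A Proof of Theorem 4.1

*Proof.* Give the complex $2^n\times2^n$ matrices the real inner product $\langle x,y\rangle=\operatorname{Re}\operatorname{tr}(x^\dagger y)$, and let $\top$ denote the real adjoint. The map $L\mapsto L\rho^{1/2}$ carries $\langle\cdot,\cdot\rangle_\rho$ to this inner product. Define $Yv=S(v)\rho^{1/2}$, so that $F^{\rm SLD}=Y^\top Y$. Let $\Pi_{\mathcal V}$ be the orthogonal projection onto $\mathcal V\rho^{1/2}$.

For $L\in\mathcal V$ and $x=L\rho^{1/2}$, Equation (3) turns the objective in (4) into

$$2\langle Yv,x\rangle-\|x\|_F^2=\|\Pi_{\mathcal V}Yv\|_F^2-\|\Pi_{\mathcal V}Yv-x\|_F^2 .$$

Therefore

$$F_{\mathcal V}=Y^\top\Pi_{\mathcal V}Y. \tag{9}$$

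(a) Choose $L_j\in\mathcal A_w$ with $L_j\rho^{1/2}=\Pi_{\mathcal A_w}Ye_j$. For every $L\in\mathcal A_w$,

$$\operatorname{tr}(T_{j,w}L)=\langle S_j,L\rangle_\rho=\langle L_j,L\rangle_\rho=\operatorname{tr}\left(\tfrac12(\rho_wL_j+L_j\rho_w)L\right).$$

So the $L_j$ are SLDs of the reduced family. Their Gram matrix is $Y^\top\Pi_{\mathcal A_w}Y=F_{\mathcal A_w}$.

(b) If $\mathcal V\subseteq\mathcal V'$, then $0\preceq\Pi_{\mathcal V}\preceq\Pi_{\mathcal V'}\preceq I$. With (9) and (a), this proves (b) and the order statements in (d).

(c) The left side equals $\|(I-\Pi_{\mathcal A_w})Yv\|_F^2$, the squared distance from $S(v)\rho^{1/2}$ to $\mathcal A_w\rho^{1/2}$.

(d) Define $Xc=\sum_ac_a\overline P_a\rho^{1/2}$, so that $A=X^\top X$ and $B=Y^\top X$. By the singular value decomposition, $X(X^\top X)^+X^\top$ is the projection onto the range of $X$. Hence $BA^+B^\top=Y^\top\Pi_{\mathcal V_w}Y=F_{\mathcal V_w}$.

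If all strings are used, then $\mathcal A_w=\mathcal V_w+\mathbb RI$. The extra vector $\rho^{1/2}$ is orthogonal to $\mathcal V_w\rho^{1/2}$ by centering, and to the range of $Y$ because $\operatorname{tr}T_j=0$. Thus $\Pi_{\mathcal A_w}Y=\Pi_{\mathcal V_w}Y$. □

## B Finite-Shot Proofs

### B.1 Proof of Lemma 5.2

*Proof.* Fix a unit vector $v$. Completing the square gives (1), with maximizer $c=(A+\gamma I)^{-1}B^\top v$. Since $\gamma\|c\|^2\le c^\top(A+\gamma I)c=v^\top Fv$, we have $\|c\|\le R$. Using this $c$ as a trial vector in (1) for $\widehat F$ gives

$$v^\top(F-\widehat F)v\le2v^\top(B-\widehat B)c+c^\top(\widetilde A-A)c\le2R\|\widehat B-B\|+R^2\|\widetilde A-A\|.$$

Exchanging the roles of $F$ and $\widehat F$ bounds the opposite sign. □

### B.2 Proof of Theorem 5.1

*Proof.* By Hoeffding (1963), a mean of at least $s$ independent $[-1,1]$-valued variables differs from its expectation by more than $\tau$ with probability at most $2e^{-s\tau^2/2}\le\delta/K$. So with probability at least $1-\delta$, all $K$ empirical means are accurate to $\tau$. Work on this event and fix a block $b$.

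By (2) and (7), each entry of $\widehat B_b$ has error at most $2\tau$. Each entry of $\widehat A_b$ has error at most $3\tau$, since the factors in each product lie in $[-1,1]$. Setting negative eigenvalues to zero is the Frobenius projection onto the closed convex cone of positive semidefinite matrices. This cone contains $A_b$, so the projection does not increase the Frobenius distance to $A_b$. Thus

$$\|\widehat B_b-B_b\|\le2\sqrt{\bar p\bar m}\,\tau,\qquad\|\widetilde A_b-A_b\|\le\|\widehat A_b-A_b\|_F\le3\bar m\tau .$$

Lemma 5.2 now gives

$$\Delta_b:=\|\widehat F_b-F_b\|\le\left(4\sqrt{\bar p\bar m}\,R+3\bar mR^2\right)\tau. \tag{10}$$

By (8), $R\le2\sqrt{\bar p\bar m}/\gamma$, so $\Delta_b\le4\bar p\bar m(2\gamma+3\bar m)\tau/\gamma^2=\varepsilon$. Hence $\|\widehat F_{\rm blk}-F_{\rm blk}\|=\max_b\Delta_b\le\varepsilon$.

Under the locality assumptions, $\bar m\le\max_b4^{|w_b|}=O(1)$, and (6) gives $K=O(n)$ and $N_{\rm geom}=O(ns)$. This is the stated cost. (Rounding at most doubles $s$ when $\tau\le1$. When $\tau>1$, Equation (8) shows that the zero matrix is already $\varepsilon$-accurate.) □

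### B.3 Proof of Corollary 5.3

*Proof.* Every channel is an isometry followed by a partial trace (Stinespring, 1955). Purifying the input and dilating the fixed channels gives a purification $\psi(\theta)$ of $\rho(\theta)$. Differentiating in $\theta_j$ inserts the unitary $iQ_j$ into a product of isometries, so $\|\partial_j\psi\|=1$.

For $L=\sum_ac_a\overline P_a$, put $z=\|L\psi\|=(c^\top A_bc)^{1/2}$. Then

$$|(B_bc)_j|=|\operatorname{tr}(T_jL)|=|2\operatorname{Re}\langle\partial_j\psi|L\psi\rangle|\le2z .$$

For unit $v$, the objective in (1) is therefore at most $4\sqrt{p_b}\,z-z^2\le4p_b$. Hence $\|F_b\|\le4p_b$, and $R^2\le(4\bar p+\Delta_b)/\gamma$.

The derivation of (10) is valid for any $\tau>0$. Use the new bound on $R^2$ in its second term and keep $R\le2\sqrt{\bar p\bar m}/\gamma$ in the first. With $\tau=\varepsilon\gamma/(23\bar p\bar m)$ and $\varepsilon<1\le\bar p$,

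$$\Delta_b\le\frac{(20\bar p\bar m+3\bar m\Delta_b)\,\tau}{\gamma}\le\frac{20\varepsilon+3\Delta_b}{23}.$$

Thus $\Delta_b\le\varepsilon$, and the shot count follows as before. □

## C Proof of Theorem 5.4

*Proof.* Condition on $(\theta^t,M_t)$, and put $g=\nabla C(\theta^t)$ and $u=M_t^{-1}g$. The step $h=\theta^{t+1}-\theta^t$ has mean $-\alpha u$ and second moment at most $\alpha^2(\|u\|^2+\sigma^2/\mu^2)$. Smoothness gives $C(\theta^t+h)\le C(\theta^t)+g^\top h+\frac{L_C}2\|h\|^2$. Since $L_C\alpha\|u\|^2\le u^\top M_tu=g^\top u$, it follows that

$$\mathbb E[C(\theta^{t+1})\mid\theta^t,M_t]-C(\theta^t)\le-\frac\alpha2g^\top u+\frac{L_C\alpha^2\sigma^2}{2\mu^2}\le-\frac{\alpha\|g\|^2}{2\Lambda_{\max}}+\frac{L_C\alpha^2\sigma^2}{2\mu^2}.$$

Take expectations and sum over $0\le t<t_{\max}$. The left side telescopes to at least $C_{\inf}-C(\theta^0)$. Rearranging gives the claimed bound for the average of $\mathbb E\|\nabla C(\theta^t)\|^2$, and hence for the minimum. □
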